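\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Multitaper Analysis of Band-Limited Latent Processes from a Single Spike Train: A Sharp Firing-Rate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brain rhythms are often recorded only through the spikes that they modulate. Existing distribution-free guarantees for multitaper estimation of the latent spectrum require a number of trials that grows faster than the square of the recording length. We show that one Poisson spike train suffices when its log-intensity is bounded and band-limited, provided that the firing rate stays above a level exceeding $2\pi/(4-\pi)\approx7.32$ spikes per cycle of the highest latent frequency. Neither stationarity nor Gaussianity is assumed. For a record of length $T$ and $P$ tapers, with $P$ at most an explicit power of $T$, our estimator reproduces the multitaper estimate of the unobserved signal at each nonzero frequency, with normalized bias $O(T^{-1/2}\log^3T)$ and normalized mean squared error $O(1/P)$. The constant is sharp. If lower rates are allowed and $P=o(T^{1/3})$, then on a whole interval of low frequencies no estimator attains this mean squared error uniformly over the latent signals.
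\end{abstract}

\section{Introduction}

The spectrum of the signal that drives a neuron is a basic descriptor of neural oscillations. When that signal is recorded, the multitaper method \cite{Thomson} estimates its spectrum with little leakage, and $P$ tapers reduce the variance by a factor of about $P$. When only spikes are recorded, the signal is seen through a nonlinear link and through point process noise, and it cannot be multiplied by a taper.

Most methods resolve this difficulty with a model for the latent signal, such as a state-space model \cite{Smith} or a sparse harmonic model \cite{Miran}. For Gaussian signals, the latent covariance can be read off from the second moments of the observations \cite{MSW,DLP}. Das and Babadi \cite{Das} taper the spikes themselves under a linear link, and name the case of few trials and low firing rates as a direction for further work.

Rupasinghe and Babadi \cite{RB} treat the logistic link and evolutionary spectra. Their analysis bounds the distance between a spike-based estimate and the direct multitaper estimate of the latent signal, using only that the signal is bounded. For $K$ time bins and $L$ trials driven by the same signal, the bound has order $K\log L/\sqrt L$. It is therefore informative only when $L\gg K^2$. This leaves a basic question open: how much spiking is needed to recover the direct estimate, without a probabilistic model of the signal?

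We answer this question for band-limited signals in continuous time. A known band is also imposed in the simulations and the data analysis of \cite{RB}, although not in its theorems. Let $\Omega$ be the angular bandwidth and $\rho$ the lowest allowed firing rate. The answer changes at
\begin{equation}\label{eq:crit}
\rho=\frac{\Omega}{4-\pi}.
\end{equation}
Above this rate, one spike train recovers the direct estimate at each nonzero frequency with mean squared error of order $1/P$, for $P$ up to a power of the recording length $T$. This is the order of the variance that the direct estimate itself has for a stationary Gaussian signal. Below this rate, for $P=o(T^{1/3})$, every estimator loses an unbounded factor in the worst case at all sufficiently low frequencies. The critical rate is about $3.66$ times the Nyquist rate $\Omega/\pi$.

The estimator uses the spike times as sampling points for the derivative of the latent signal. Integration by parts in the spike times turns an interpolation formula, whose samples are unobserved, into a statistic. The lower bound comes from rare stretches of sparse firing, on which the low-pass filtered spike train lies in an exponentially thin set. Both arguments lead to (\ref{eq:crit}).

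Several ingredients have a history. Integration by parts underlies Stein's identity \cite{Stein} and score matching \cite{Hyvarinen}. The closest use known to us is by Coeurjolly and M{\o}ller \cite{CM}, who obtain unbiased estimating equations for finite-dimensional log-linear intensities. Landau's density condition \cite{Landau} governs uniformly stable sampling, which natural random sampling sets almost surely fail to provide \cite{BG}. We need instead the moments of a local sampling constant. To bound them, we use a divisible sandpile \cite{LP} and a harmonic minorant in the spirit of \cite{Pichorides}. The lower bound uses the principle that a function with a spectral gap must change sign often \cite{EN}, and the duality between estimation and testing \cite{vdV,PW}.

Section~\ref{sec:prob} formulates the problem, Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:theory} states the main results. Section~\ref{sec:con} concludes. The proofs are in the appendices.

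\section{Problem Formulation}\label{sec:prob}

Given a latent signal $x$, let $N$ be a Poisson process with intensity $e^{x(t)}$, observed on $[0,T]$. This is the limit, as the bin width $\Delta$ tends to zero, of the Bernoulli model with spiking probabilities $\operatorname{logistic}(x(k\Delta)+\log\Delta)$. We write $\widehat f(\xi)=\int f(t)e^{-\ii\xi t}dt$, and call $f$ \emph{band-limited to $\Omega$} if $\widehat f$, as a distribution, is supported in $[-\Omega,\Omega]$.

\emph{Assumption (1).} For known constants $\Omega>0$ and $0<\rho<\bar\rho$, the signal belongs to the class $\mathcal X$ of real functions that are band-limited to $\Omega$ and satisfy $\rho\le e^{x(t)}\le\bar\rho$ for all $t\in\R$.

A bounded function $f$ band-limited to $\Omega$ is entire, with $|f(z)|\le\|f\|_\infty e^{\Omega|\im z|}$ and $\|f'\|_\infty\le\Omega\|f\|_\infty$. In particular, each derivative of $x$ is bounded uniformly over $\mathcal X$.

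\emph{Assumption (2).} The tapers $\nu=(\nu_1,\dots,\nu_P)$ are real functions on $\R$ that are orthonormal on $[0,T]$. For a fixed $C_0$, they are band-limited to $C_0P/T$ and satisfy $\|\langle a,\nu\rangle\|_{L^2(\R)}\le C_0|a|$ for all $a\in\mathbb C^P$.

The prolate spheroidal tapers \cite{Slepian} satisfy this assumption when their concentration eigenvalues are at least $1/2$ and $P$ is proportional to the time-bandwidth product. The Cauchy--Schwarz inequality in the frequency domain gives $|\nu(t)|\le C\sqrt{P/T}$.

An observer of $x$ would compute the eigen-coefficients and the direct multitaper estimate,
\begin{equation}
y=\int_0^T\nu(t)\,x(t)\,e^{-\ii\omega t}dt\in\mathbb C^P,\qquad S=\frac{|y|^2}{P}.
\end{equation}
We measure the cost of observing spikes instead by the minimax excess risk
\begin{equation}\label{eq:risk}
\mathcal R_T(\omega)=\inf_{\widehat S}\ \sup_{x\in\mathcal X}\ \frac{P\,\E_x(\widehat S-S)^2}{1+S},
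\end{equation}
where the infimum is over all estimators based on $N$. Thus $\mathcal R_T(\omega)$ is bounded exactly when spiking adds a mean squared error of order $(1+S)/P$. The frequency $\omega$ is fixed as $T\to\infty$. Constants $c,C>0$ may change from line to line, and never depend on $T$, $P$ or $x$.

\section{Multitaper Estimate from a Single Spike Train}\label{sec:est}

Define the continuous, strictly decreasing function
\begin{equation}
\kappa(p)=2\int_0^\infty\frac{e^{-pa}}{\cosh a}\,da=4\int_0^1\frac{u^p}{1+u^2}\,du .
\end{equation}
It satisfies $\kappa(0)=\pi$, $\kappa(2)=4-\pi$, $\kappa(4)=\pi-8/3$ and $\kappa(\infty)=0$. In this section we assume $\rho>\Omega/(4-\pi)$, and fix $p>2$ with $\rho\kappa(p)>\Omega$.

\subsection{Spikes as Sampling Points}

Choose $\delta>0$ and $0<\eta<1/4$ so small that $q=1-e^{-(1-4\eta)\rho\delta}$ satisfies $q\kappa(p)>\Omega\delta$. In this section and in Appendices~\ref{app:A} and~\ref{app:B}, we take $\delta$ as the unit of time. This multiplies the intensity, the tapers and $y$ by constants. In the new unit,
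\begin{equation}\label{eq:q}
\Omega<q\kappa(p)<\pi .
\end{equation}

Let $\varphi:\R\to[0,1]$ be smooth and $1$-periodic. On $[0,1]$, let it be positive exactly on $(\eta,1-\eta)$, equal to $1$ on $[2\eta,1-2\eta]$, and equal to $e^{-1/d}$ at small distances $d$ from the ends of $(\eta,1-\eta)$. Retain each spike $t$ independently with probability $\varphi(t)$. Put $B_j=1$ if the cell $[j,j+1]$ contains a retained spike, and $B_j=0$ otherwise. In each occupied cell, choose one retained spike $t_j$ uniformly at random.

The $B_j$ are independent, with $\Prob(B_j=1)\ge q$. Given the pattern $B$, the $t_j$ are independent, and $t_j$ has a density $\pi_j$ proportional to $\varphi e^x$ on its cell. Hence
\begin{equation}\label{eq:score}
(\log\pi_j)'=(\log\varphi)'+x' .
\end{equation}
The unknown signal enters (\ref{eq:score}) linearly. This is what will remove the nonlinearity of the link.

\subsection{A Sampling Formula with Finite Moments}

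The next lemma reconstructs a band-limited function from its values at the $t_j$. We write $\partial_j=\partial/\partial t_j$.

\begin{lemma}\label{lem:sampling}
Assume (\ref{eq:q}). To each $B\in\{0,1\}^{\Z}$ with finitely many zeros, one can assign a set $\Lambda\subset\{j:B_j=1\}$, a number $M\ge1$, and real functions $c_j$, $j\in\Lambda$, of the nodes $t_l\in[l+\eta,l+1-\eta]$, $l\in\Lambda$, with the following properties.
\begin{enumerate}
\item[(a)] Every bounded $f$ band-limited to $\Omega$ satisfies $f(0)=\sum_{j\in\Lambda}c_jf(t_j)$.
\item[(b)] The $c_j$ are smooth in any finite set of nodes. For all $j,l\in\Lambda$ and $a,b\in\{0,1\}$,
\[
|\partial_j^a\partial_l^bc_j|\le M\,e^{-\sqrt{|j|}}\,(1+|l|)^{-b}.
\]
\item[(c)] If the $B_j$ are independent with $\Prob(B_j=1)\ge q$, then $\E M^p\le C(p,q,\eta,\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:A}, which constructs $\Lambda$, $M$ and the $c_j$.
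\end{proof}

\subsection{The Estimator}

Let $R=\lceil\log^3T\rceil$. For each integer $s\in[R,T-R]$, apply Lemma~\ref{lem:sampling} with the origin moved to $s$. Use the observed pattern in $[s-R,s+R]$, and fill all other cells with dummy nodes at their centers. Denote the resulting number by $M_s$ and the coefficients of the observed nodes by $c_j^s$. The dummy terms are dropped, and unused nodes get the coefficient zero. If $M_s>T^{1/p}$, call $s$ \emph{bad} and set all $c_j^s=0$. Define
\begin{equation}
X_s=\sum_jc_j^s\,\partial_j,\qquad g_s=-\sum_j\big(\partial_jc_j^s+c_j^s\,(\log\varphi)'(t_j)\big).
\end{equation}
The statistic $g_s$ estimates $x'(s)$.

We next express $y$ through these derivatives. Let $\omega>0$ and $P=o(T)$. For large $T$, the Fourier transform of $-\nu(t)e^{-\ii\omega t}$ vanishes on $[-\omega/2,\omega/2]$. This function therefore has an antiderivative $w$ with
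\begin{equation}\label{eq:w0}
\|\langle a,w\rangle\|_{L^2(\R)}\le C|a|,\qquad |w(t)|\le C\sqrt{P/T},
\end{equation}
and the same holds for its repeated antiderivatives. Take a Schwartz function $k_0$ whose Fourier transform equals $1$ near $[-\Omega,\Omega]$ and is supported in $(-\pi,\pi)$. Put $w_s=\int_0^Tw(t)k_0(t-s)dt$. Integration by parts and the sampling theorem give
\begin{equation}\label{eq:yw}
y=\sum_{s\in\Z}w_s\,x'(s)+O\big(\sqrt{P/T}\big).
\end{equation}
Our estimators are
\begin{equation}\label{eq:est}
\widehat y=\sum_sw_sg_s,\qquad
\widehat S=\frac{|\widehat y|^2-\Gamma}{P},\qquad
\Gamma=\sum_{s,s'}\re\langle w_s,w_{s'}\rangle\,X_sg_{s'},
\end{equation}
with sums over the integers in $[R,T-R]$. The term $\Gamma$ removes the power contributed by the spiking noise. The randomization can be removed by taking conditional expectations given $N$, which preserves all the bounds below.

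\section{Theoretical Analysis}\label{sec:theory}

Our first theorem bounds the bias and the mean squared error of (\ref{eq:est}) for each individual signal.

\begin{thm}[Above the Threshold]\label{thm:upper}
Suppose that Assumptions (1) and (2) hold and that $\rho>\Omega/(4-\pi)$. Let $\alpha>2$ solve $\rho\kappa(\alpha)=\Omega$. Fix $\omega\in(0,\Omega]$ and $0\le\gamma<\min\{1,\,2-4/\alpha\}$, and choose $p\in(2,\alpha)$ with $\gamma<2-4/p$. Then, for all large $T$, all $P\le T^\gamma$, all $x\in\mathcal X$ and all $a\in\mathbb C^P$,
\begin{align}
\E_x|\langle a,\widehat y-y\rangle|^2&\le C|a|^2,\label{eq:coef}\\
|\E_x\widehat S-S|&\le C\,(1+\sqrt S)\,\frac{\log^3T}{\sqrt T},\label{eq:bias}\\
\E_x(\widehat S-S)^2&\le C\,\frac{1+S}{P}.\label{eq:mse}
\end{align}
In particular, $\mathcal R_T(\omega)$ stays bounded as $T\to\infty$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

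The second theorem shows that no other estimator has a lower threshold.

\begin{thm}[Below the Threshold]\label{thm:lower}
Suppose that Assumptions (1) and (2) hold and that $\rho<\Omega/(4-\pi)$. There is $\omega_0\in(0,\Omega)$, depending only on $\Omega$, $\rho$ and $\bar\rho$, such that for every $\omega\in(0,\omega_0)$ and $P=o(T^{1/3})$,
\[
\lim_{T\to\infty}\mathcal R_T(\omega)=\infty .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\noindent\textbf{Remark.} A cycle of the highest frequency lasts $2\pi/\Omega$, so the threshold is $2\pi/(4-\pi)$ spikes per cycle. Both theorems cover every fixed number of tapers. From $6\pi/(3\pi-8)\approx13.2$ spikes per cycle on, we have $\alpha\ge4$, and every $\gamma<1$ is allowed. Theorem~\ref{thm:lower} holds however close $\bar\rho$ is to $\rho$, so weak modulation does not remove the obstruction.

\medskip
\noindent\textbf{Remark.} If a fixed number $L$ of independent trials share the same signal, their superposition is sufficient and has intensity $Le^x$. Both proofs then apply with $L\rho$ in place of $\rho$. Any $L>\Omega/((4-\pi)\rho)$ is thus enough, whatever the recording length. The frequency zero must be excluded from Theorem~\ref{thm:upper}: we show at the end of Appendix~\ref{app:C} that (\ref{eq:coef}) fails there at every firing rate.

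\medskip
Since Theorem~\ref{thm:upper} holds signal by signal, it applies to random, multivariate and non-stationary signals.

\begin{corollary}[Non-stationary Multivariate Case]\label{cor}
Let $(x_1,\dots,x_J)$ be any random process whose components have paths in $\mathcal X$. Given these paths, let the $J$ spike trains be independent. Under the conditions of Theorem~\ref{thm:upper}, consider any window of length $T$, and let $S_{jl}=\langle y_j,y_l\rangle/P$ be the direct cross-spectral estimates on it. Define $\widehat S_{jj}$ by (\ref{eq:est}), and $\widehat S_{jl}=\langle\widehat y_j,\widehat y_l\rangle/P$ for $j\ne l$. Then, for every deterministic target $\Psi_{jl}$,
\[
\big(\E|\widehat S_{jl}-\Psi_{jl}|^2\big)^{1/2}\le\big(\E|S_{jl}-\Psi_{jl}|^2\big)^{1/2}+C\Big(\frac{1+\E S_{jj}+\E S_{ll}}{P}\Big)^{1/2}.
\]
In particular, $\Psi$ may be the evolutionary spectral density matrix on that window.
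\end{corollary}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

For bounded band-limited signals, the resource that governs multitaper analysis from spikes is the number of spikes per cycle. Above $2\pi/(4-\pi)$, one spike train replaces direct observation at each nonzero frequency, up to a constant factor in the error. Below it, this is impossible at low frequencies.

The results concern the worst case over signals, and a model for the law of the signal may help below the threshold. We have not treated the critical rate itself, the threshold at an individual frequency, or Bernoulli observations with a fixed bin width. The constants in Theorem~\ref{thm:upper} are not optimized, and the estimator has not been tested numerically.

\appendices

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:A}

The function $\kappa$ enters through the following inequality.

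\begin{lemma}\label{lem:harm}
Let $G\ge0$ be integrable on $\R$. Suppose that $|\xi|\widehat G(\xi)=\pi(1-\widehat\mu(\xi))$, where $\mu$ is a probability density with positive mass on both half-lines. Then, for every $p>0$,
\[
\int\big(1-e^{-pG}\big)\ge\frac{p\,\kappa(p)}{\pi}\int G .
\]
\end{lemma}

\begin{proof}
For $\im z>0$, put
\[
H(z)=\frac{\ii}{\pi}\int\frac{G(s)}{z-s}\,ds=\frac1\pi\int_0^\infty\widehat G(\xi)e^{\ii\xi z}d\xi .
\]
Then $\re H$ is the Poisson integral of $G$, and $H(\ii v)=(\int G+o(1))/(\pi v)$ as $v\to\infty$. The hypothesis gives $H'(z)=-1/z+\int\mu(s)(z-s)^{-1}ds$. Therefore
\[
\im H(z)=\int\big(\arg(z-s)-\arg z\big)\mu(s)\,ds\in\big(-\pi\mu_-,\ \pi(1-\mu_-)\big),
\]
where $\mu_-=\int_{-\infty}^0\mu\in(0,1)$. With $\theta_0=\pi(\mu_--1/2)$, the function $H+\ii\theta_0$ thus takes values in the half-strip $\{a+\ii\theta:a>0,\ |\theta|<\pi/2\}$.

Let $f(a)=1-e^{-pa}$, and let $U$ be the bounded harmonic function on the half-strip with boundary values $f(a)$. Since $f$ is concave, it is superharmonic, and so $U(a+\ii\theta)\le f(a)$. The bounded harmonic function $U(H+\ii\theta_0)$ therefore has boundary values at most $f(G)$ almost everywhere. Its Poisson representation yields
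\[
U(H(\ii v)+\ii\theta_0)\le\frac1{\pi v}\int f(G).
\]
The function $U$ vanishes on the side $a=0$ and extends across it by reflection. Letting $v\to\infty$ gives $\int f(G)\ge\partial_aU(\ii\theta_0)\int G$.

The map $\sinh$ sends the half-strip onto the right half-plane. Poisson's formula there and an integration by parts give
\[
\partial_aU(\ii\theta)=\frac2\pi\int_0^\infty f'(a)\frac{\cos\theta\,\cosh a}{\sinh^2a+\cos^2\theta}\,da
=\frac2\pi\int_0^\infty\frac{f'(\operatorname{arsinh}(u\cos\theta))}{1+u^2}\,du .
\]
Since $f'$ decreases, this is smallest at $\theta=0$, where it equals $p\kappa(p)/\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
By (\ref{eq:q}), we can choose $p'>p$, $d_2<q$ and $\Omega_1>\Omega$ with $d_2\kappa(p')\ge\Omega_1$. Put $d_1=\Omega_1/\pi$, so that $d_1<d_2$.

\emph{Step 1: The occupation profile.} Divide $\R$ into blocks with endpoints $\pm m^4$, $m=0,1,\dots$ Let $m_*$ be the least integer such that every block outside $[-m_*^4,m_*^4]$ has at least a fraction $d_2$ of its cells occupied. On each block inside this interval, let $n(t)$ be the occupied fraction. Outside it, let $n(t)=d_2$. We call $(m_*,n)$ the profile, and put $g=d_1-n$. Then $|g|\le1$, and $g=d_1-d_2<0$ outside a bounded set.

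\emph{Step 2: Compensating for missing nodes.} Let $Q$ be convolution with the even probability density
\[
r(t)=\frac1\pi\int_0^\infty e^{-u}\frac{u}{t^2+u^2}\,du,\qquad\widehat r(\xi)=\frac1{1+|\xi|}.
\]
Set $v_0=0$ and $v_{k+1}=(g+Qv_k)_+$. These functions increase with $k$, and each is bounded with compact support. On $D_k=\{v_k>0\}$ we have $v_k\le g+Qv_k$. Integrating over $D_k$ gives $\int_{D_k}g\ge0$, which bounds the measure of $D_k$ uniformly in $k$.

Since $r>0$ everywhere, the operators $\one_{D_k}Q\one_{D_k}$ consequently have norms at most some $\vartheta<1$ on both $L^1$ and $L^\infty$. Hence $\|v_k\|\le\|g_+\|/(1-\vartheta)$ in both spaces. The limit $v$ satisfies $v=(g+Qv)_+$. Since $Qv$ vanishes at infinity, $D=\{v>0\}$ is bounded.

Define the density $d=d_1+Qv-v$. On $D$ it equals $n$, and off $D$ it lies between $d_1$ and $n$. Thus $0\le d\le n$. For $\im z\ge0$, the logarithmic potential of $d-d_1$ is
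\[
V(z)=\int\log|z-t|\,(d(t)-d_1)\,dt=\int v(s)\int_0^\infty e^{-u}\log\frac{|z+\ii u-s|}{|z-s|}\,du\,ds\ge0 .
\]
By symmetry, $V\ge0$ on $\mathbb C$. An integration by parts in $u$ gives $V(0)=\pi\int rv$. We take $M=Ce^{V(0)}$, with $C$ large enough for Step 4.

\emph{Step 3: Proof of (c).} The series $G=\pi\sum_{k\ge0}(Q\one_D)^kr$ converges in $L^1$, and $G=\pi r+Q(\one_DG)$. Put $\mu=\one_{D^c}G/\pi$. Taking Fourier transforms gives $|\xi|\widehat G=\pi(1-\widehat\mu)$, and in particular $\int\mu=1$. Since $G>0$ and $D$ is bounded, Lemma~\ref{lem:harm} applies. Moreover,
\begin{equation}\label{eq:V0}
V(0)=\int\big(G-Q(\one_DG)\big)v=\int_DG\,(v-Qv)=\int_DGg\le\pi+\int G\,(d_1-n).
\end{equation}

Fix a possible profile $\sigma=(m_*,n)$, with probability $\varpi_\sigma$. Its functions $G$ and $V=V_\sigma$ are deterministic. Let $\widetilde n$ be the random occupied fraction on the blocks in $[-m_*^4,m_*^4]$, and $d_2$ outside. Let $\overline G_j$ be the average of $G$ over the block containing cell $j$. Then
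\[
\E e^{-p'\overline G_jB_j}\le\exp\big(-d_2(1-e^{-p'\overline G_j})\big).
\]
Use independence and Jensen's inequality on the inner blocks, and $p'G\ge1-e^{-p'G}$ outside. Together with Lemma~\ref{lem:harm}, this gives
\[
\E\exp\Big(p'\int G(d_1-\widetilde n)\Big)\le\exp\Big(p'd_1\int G-d_2\int(1-e^{-p'G})\Big)\le1 .
\]
When the profile is $\sigma$, we have $\widetilde n=n$. By (\ref{eq:V0}), $\varpi_\sigma e^{p'V_\sigma(0)}\le e^{p'\pi}$, and hence $\varpi_\sigma e^{pV_\sigma(0)}\le e^{p\pi}\varpi_\sigma^{1-p/p'}$.

If $m_*\ge1$, one of the two outermost inner blocks has occupied fraction below $d_2$. Its length is at least $m_*^3$, so Hoeffding's inequality gives $\varpi_\sigma\le2e^{-cm_*^3}$. There are at most $(m_*^4+1)^{2m_*}$ profiles with a given $m_*$. Summing over all profiles proves (c).

\emph{Step 4: Proof of (a) and (b).} In each block $[a,b]$ of the positive half-line, select the first $\lfloor\int_0^bd\rfloor-\lfloor\int_0^ad\rfloor$ occupied cells. There are enough of them, since $d\le n$. Proceed symmetrically on the negative half-line, and let $\Lambda$ be the selected set. Let $E(t)$ be the signed number of nodes between $0$ and $t$, minus $\int_0^td$. Then $|E(t)|\le C\min\{|t|,|t|^{3/4}\}$, with $C$ independent of $B$.

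The symmetric product $F(z)=\prod_{l\in\Lambda}(1-z/t_l)$ therefore converges. Use $\mathrm{p.v.}\!\int\log|1-z/t|\,dt=\pi|\im z|$ and integrate the term in $E$ by parts. For $|\im z|\ge1$, we obtain
\begin{align}
\log|F(z)|&=\Omega_1|\im z|+V(z)-V(0)-\int E(t)\re\frac{z}{t(t-z)}\,dt\nonumber\\
&\ge\Omega_1|\im z|-V(0)-C(1+|z|)^{4/5}.\label{eq:F}
\end{align}
For $|\im z|<1$, compare each factor at $z$ with the same factor at $\re z+\ii$. Their ratio has modulus at least $|u|/\sqrt{1+u^2}$, where $u=\re z-t_l$. The product of these bounds over the nodes with $|u|\ge\eta$ is at least $c(\eta)$. Hence the lower bound (\ref{eq:F}) also holds on the lines $\re z\in\Z$. For the same reason, it holds for $F_j(z)=F(z)/(1-z/t_j)$ on the disc $|z-t_j|\le\eta$.

Following \cite{Ingham}, let $h(z)=\prod_{k\ge1}\sin(a_kz)/(a_kz)$, where $a_k$ is proportional to $k^{-11/10}$ and $\sum a_k=\Omega_1-\Omega$. Since $|\sin z/z|\le e^{|\im z|}\min\{1,1/|z|\}$,
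\begin{equation}\label{eq:h}
h(0)=1,\qquad|h(z)|\le C\exp\big((\Omega_1-\Omega)|\im z|-|z|^{7/8}\big).
\end{equation}
By (\ref{eq:F}) and (\ref{eq:h}), the integrals of $f(z)h(z)/(zF(z))$ over large centered squares with integer vertices tend to zero. The residue theorem gives (a), with
\[
c_j=h(t_j)/F_j(t_j).
\]
On the disc $|z-t_j|\le\eta$, we have $|h/F_j|\le C\exp(V(0)-|j|^{7/8}/2)$. The function $h/F_j$ does not depend on $t_j$. For $l\ne j$, differentiating it in $t_l$ multiplies it by $-z/(t_l(t_l-z))$, whose modulus on the disc is at most $C(1+|j|)/(1+|l|)$. Cauchy's estimates on the disc now give (b).
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (\ref{eq:w0}) and the decay of $k_0$,
\begin{equation}\label{eq:w}
\sum_s|\langle a,w_s\rangle|^2\le C|a|^2,\qquad|w_s|\le\frac{C\sqrt{P/T}}{(1+\operatorname{dist}(s,[0,T]))^2}.
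\end{equation}

\emph{Step 1: Decomposition.} Using (\ref{eq:score}), put
\[
Z_s=g_s-\sum_jc_j^sx'(t_j)=-\sum_j\frac{\partial_j\big(c_j^s\,\pi_j(t_j)\big)}{\pi_j(t_j)} .
\]
Each $\pi_j$ vanishes to infinite order at the ends of its support, and the derivatives of $\log\pi_j$ have uniformly bounded moments of every order. Integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\E[Z_sW\mid B]=\E[X_sW\mid B]\qquad\text{for }W\in\{1,\,g_{s'},\,Z_{s'}\}.
\end{equation}
In particular, $\E[Z_s\mid B]=0$. Write
\[
\widehat y=y+\zeta+e,\qquad\zeta=\sum_sw_sZ_s .
\]

If $s$ is not bad, Lemma~\ref{lem:sampling} bounds the dropped dummy terms, and gives $|x'(s)-\sum_jc_j^sx'(t_j)|\le T^{-10}$ for large $T$. Hence $e$ is within $T^{-8}$ of a function of $B$. By (\ref{eq:yw}) and (\ref{eq:w}), $|e|\le C\sqrt{P/T}\,(R+n_{\rm bad})$, where $n_{\rm bad}$ is the number of bad indices.

Each index is bad with probability at most $C/T$, by Lemma~\ref{lem:sampling}(c). All variables attached to $s$ depend only on the cells in $[s-R,s+R]$. Splitting the indices into residue classes modulo $2R$ thus writes $n_{\rm bad}$ as $2R$ sums of independent indicators, each with bounded mean. Consequently,
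\begin{equation}\label{eq:e}
(\E|e|^4)^{1/4}\le CR\sqrt{P/T}=o(1).
\end{equation}

\emph{Step 2: Covariance.} Apply (\ref{eq:ibp}) with $W=Z_{s'}$, and integrate by parts once more:
\[
\E[Z_sZ_{s'}\mid B]=\E\Big[-\sum_jc_j^sc_j^{s'}(\log\pi_j)''(t_j)+\sum_{j,l}\partial_lc_j^s\;\partial_jc_l^{s'}\ \Big|\ B\Big].
\]
By Lemma~\ref{lem:sampling}(b), the modulus of this expression is at most $CM_sM_{s'}(1+|s-s'|)^{-2}$. Since $p>2$, we have $\E M_sM_{s'}\le C$. With (\ref{eq:w}), this yields
\begin{equation}\label{eq:cov}
\E|\langle a,\zeta\rangle|^2\le C|a|^2 .
\end{equation}
Together, (\ref{eq:e}) and (\ref{eq:cov}) prove (\ref{eq:coef}).

\emph{Step 3: Quadratic terms.} By Lemma~\ref{lem:sampling}(b) and (c),
\[
\E Z_s^4+\E(X_sg_{s'})^2\le C\max_u\E\big[M_u^4\one\{M_u\le T^{1/p}\}\big]\le CT^{(4/p-1)_+}.
\]
Regard $\zeta$ as a centered vector in $\R^{2P}$, with covariance matrix $\Sigma$. Then
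\[
\Var|\zeta|^2=2\operatorname{tr}\Sigma^2+\sum_{s_1,\dots,s_4}\re\langle w_{s_1},w_{s_2}\rangle\re\langle w_{s_3},w_{s_4}\rangle\operatorname{cum}(Z_{s_1},\dots,Z_{s_4}).
\]
Here $\operatorname{tr}\Sigma^2\le CP$ by (\ref{eq:cov}). By the finite range of dependence, only $O(TR^3)$ of the cumulants are nonzero. Likewise, $X_sg_{s'}=0$ for $|s-s'|\ge2R$, so the expansion of $\Var\Gamma$ has only $O(TR^3)$ nonzero covariances. Therefore
\begin{equation}\label{eq:var}
\Var|\zeta|^2+\Var\Gamma\le CP+CP^2R^3T^{-1+(4/p-1)_+}\le CP,
\end{equation}
where we used $\gamma<\min\{1,2-4/p\}$.

\emph{Step 4: Conclusion.} By (\ref{eq:ibp}), $\E\Gamma=\re\E\langle\zeta,\widehat y\rangle=\E|\zeta|^2+\re\E\langle\zeta,e\rangle$. Since $\E[\zeta\mid B]=0$ and $e$ is within $T^{-8}$ of a function of $B$, we have $|\E\langle\zeta,e\rangle|\le T^{-7}$. Now expand
\[
P(\widehat S-S)=2\re\langle y,\zeta\rangle+2\re\langle y,e\rangle+2\re\langle\zeta,e\rangle+|e|^2+\big(|\zeta|^2-\Gamma\big).
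\]
Recall that $|y|^2=PS$. By (\ref{eq:e}), the mean of the right side is at most $C(PR\sqrt{S/T}+PR^2/T)$ in modulus. This proves (\ref{eq:bias}).

The first two terms have second moments at most $CPS$. By (\ref{eq:cov}) and (\ref{eq:var}), $\E|\zeta|^4\le CP^2$. With (\ref{eq:e}) and (\ref{eq:var}), the other three terms therefore have second moments at most $CP$. This proves (\ref{eq:mse}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Condition on the paths, and let $\epsilon_j=\widehat y_j-y_j$. For $j\ne l$, the vectors $\epsilon_j$ and $\epsilon_l$ are independent, and
\[
P(\widehat S_{jl}-S_{jl})=\langle\epsilon_j,y_l\rangle+\langle y_j,\epsilon_l\rangle+\langle\epsilon_j,\epsilon_l\rangle .
\]
By (\ref{eq:coef}), the second moments of these terms are at most $CPS_{ll}$, $CPS_{jj}$ and $CP$. For $j=l$, use (\ref{eq:mse}). Averaging over the paths and applying Minkowski's inequality completes the proof.
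\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:C}

Fix $\rho_1\in(\rho,\bar\rho)$, $\beta>0$ and $\Omega_2$ such that
\[
\Omega_1:=(4-\pi)\rho_1+\beta<\Omega_2<\Omega .
\]
Let $k$ be real, even and band-limited to $\Omega$, with $\widehat k=1$ on $[-\Omega_2,\Omega_2]$ and $|k(t)|+|k'(t)|\le Ce^{-\sqrt{|t|}}$. A sinc kernel multiplied by a function as in (\ref{eq:h}) has these properties.

In the next two lemmas, $N$ is a Poisson process of constant rate $\rho_1$ on $\R$. For a functional $\Phi$ of $N$, put
\[
\nabla_t\Phi=\Phi(N+\delta_t)-\Phi(N),\qquad\|\Phi\|_*=\int\big(\E|\nabla_t\Phi|^2\big)^{1/2}dt .
\]
The Poincar\'e inequality for Poisson processes \cite[Ch.~18]{LastPenrose} states that $\Var\Phi\le\rho_1\int\E|\nabla_t\Phi|^2dt$ for square-integrable $\Phi$. Let $\Phi_s$ be the translate of $\Phi$ by $s$. The inequalities of Minkowski and Young then give, for bounded compactly supported $f$,
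\begin{equation}\label{eq:poinc}
\Var\int f(s)\Phi_s\,ds\le\rho_1\|f\|_2^2\,\|\Phi\|_*^2 .
\end{equation}

\subsection{The Filtered Spike Train Charges Thin Sets}

\begin{lemma}\label{lem:thin}
There is $\omega_0\in(0,\Omega_1)$ with the following property. For every $\omega\in(0,\omega_0)$ and $A>0$, there are points $\tau_1,\dots,\tau_d$ and a real $\phi\in C_c^\infty(\R^d)$ such that
\[
\E\,\partial_a\phi(Y)>A\,\|\phi(Y)\|_*,\qquad\text{where }\ Y_j=(k*N)(\tau_j),\quad a_j=\cos\omega\tau_j .
\]
Here $\partial_a$ is the derivative in the direction $a$.
\end{lemma}

\begin{proof}
\emph{Step 1: A sparse firing profile.} For $z=\sin\theta$ with $|\re\theta|<\pi/2$, and $s=\sin\theta_0$ with $-\pi/2<\theta_0<\pi/2$, put
\[
b(z,s)=\frac{\sin((\theta-\theta_0)/2)}{\cos((\theta+\theta_0)/2)},\qquad G=-\log|b| .
\]
The function $b(\cdot,s)$ is analytic off the real half-lines $|z|\ge1$, and has modulus at most $1$. It is real on $(-1,1)$, and its only zero is a simple one at $s$. For real $t=\sin\theta$, we have $0\le G(t,s)\le\log(2/|t-s|)$ and
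\begin{equation}\label{eq:green}
\int_{-1}^1\big(1-e^{-2G(t,s)}\big)ds=2\cos\theta\int_{-\pi/2}^{\pi/2}\frac{\cos^2\theta_0\,d\theta_0}{1+\cos(\theta+\theta_0)}\ge2(4-\pi)\sqrt{1-t^2}.
\end{equation}
Indeed, the last integral is even and convex in $\theta$, and equals $4-\pi$ at $\theta=0$. In particular, equality holds at $t=0$.

For $0<\varepsilon<1/2$, define
\[
n(s)=\rho_1b(0,s)^2\one\{|s|>\varepsilon\},\qquad I=\int_{-1}^1\Big(n\log\frac n{\rho_1}-n+\rho_1\Big),
\]
\[
u(t)=\Omega_1\sqrt{1-t^2}-\int_{-1}^1G(t,s)n(s)\,ds .
\]
The elementary inequality $n\log(n/\rho_1)-n+\rho_1\ge-2Gn+\rho_1(1-e^{-2G})$ and (\ref{eq:green}) give $u(t)\le I/2+\beta\sqrt{1-t^2}$. At $t=0$, the elementary inequality is an equality for $|s|>\varepsilon$, and its defect for $|s|\le\varepsilon$ is $\rho_1b(0,s)^2=O(s^2)$. Hence $u(0)=I/2+\beta-O(\varepsilon^3)$.

Put $\omega_0=\beta\varepsilon^2/8$ and $u_*=I/2+\beta-\beta\varepsilon^2/4$. We fix $\varepsilon$ so small that
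\begin{equation}\label{eq:u}
u(0)-\omega_0\ge u_*,\qquad u(t)\le u_*-\beta\varepsilon^2/4\quad\text{for }|t|\ge\varepsilon .
\end{equation}

\emph{Step 2: A rare event.} Let $R\to\infty$. Divide each of $[\varepsilon R,R]$ and $[-R,-\varepsilon R]$ into $\lceil\sqrt R\rceil$ equal blocks, and call $(-\varepsilon R,\varepsilon R)$ the gap. Let $\mathcal A$ be the set of simple point configurations that have
\begin{itemize}
\item no point in the gap or at a block endpoint;
\item exactly $m_K=\lfloor\int_Kn(t/R)dt\rfloor$ points in each block $K$;
\item at most $4\rho_1r$ points in $[-r,r]\setminus[-R,R]$, for every $r\ge R$.
\end{itemize}
The last condition is independent of the others, and its probability tends to one. Stirling's formula gives $\Prob(\mathcal A)=e^{-R(I+o(1))}$.

Let $\eta_R=e^{-R^2}$, and let the $\tau_j$ be the multiples of $\eta_R$ in $[-R,R]$. We claim that, for large $R$, all $N,N'\in\mathcal A$ and all real $\sigma$,
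\begin{equation}\label{eq:thin}
\|Y(N)-Y(N')-\sigma a\|_\infty\le2\eta_R\quad\Longrightarrow\quad|\sigma|\le\Delta_R:=e^{-R(I+\beta)/2}.
\end{equation}

\emph{Step 3: Proof of (\ref{eq:thin}).} All estimates in this step are uniform in $N$, $N'$ and $\sigma$. Let $D$ be the primitive of $N-N'$ that vanishes on the gap, so that $|D(t)|\le C(R+|t|)$. On $[-R,R]$, the function $(k*D)'=k*(N-N')$ and its derivative are $O(R)$. The hypothesis at the grid point $0$ gives $\sigma=O(R)$. Interpolating between the grid points and integrating, we get
\begin{equation}\label{eq:ell}
k*D=\ell+O(R^2\eta_R)\ \text{ on }[-R,R],\qquad\ell(t)=\ell(0)+\frac\sigma\omega\sin\omega t .
\end{equation}
We may assume $\sigma\ne0$. We will test (\ref{eq:ell}) against a function of the form
\[
F(z)=\pm\exp\big(\Omega_1\sqrt{R^2-z^2}\big)\prod_ib(z/R,\,s_i/R).
\]

In the gap, place the zeros $s_i$ at the sign changes of $\ell$, and choose the overall sign so that $F\ell\le0$ there. The integer-valued function $D$ has unit jumps and vanishes at all block endpoints. Each of its excursions from zero uses a point of $N$, so a block $K$ contains at most $m_K$ excursions. Moving outwards from the gap, put a zero at the inner end of an excursion whenever $F$ would otherwise have the opposite sign to $D$ on it. Then add double zeros until each block $K$ contains $m_K$ or $m_K+1$ zeros. We obtain
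\begin{equation}\label{eq:signs}
FD\ge0\ \text{ on }(-R,R),\qquad F\ell\le0\ \text{ on the gap}.
\end{equation}

We next estimate the size of $F$. The measure $R^{-1}\sum\delta_{s_i/R}$, summed over the zeros in the blocks, converges weakly to $n(s)ds$. Truncate $G$ at a high level and cut it off near $s=\pm1$. This gives a continuous minorant of $G$. By the logarithmic bound on $G$, it changes $\int G(t,s)n(s)ds$ by a uniformly small amount. Hence (\ref{eq:u}) gives
\begin{equation}\label{eq:Fup}
|F(t)|\le e^{R(u_*-\beta\varepsilon^2/4+o(1))}\qquad\text{for }\varepsilon R\le|t|<R .
\end{equation}

Since $|\ell'|\le\omega\|\ell\|_\infty$, there is an interval of length $1/\omega$, within distance $O(1)$ of the origin, on which $|\ell|\ge\|\ell\|_\infty/2$. It is at distance at least $1/(2\omega)$ from the zeros of $\ell$. These zeros lie in two arithmetic progressions with step $2\pi/\omega$. For $t$ in the interval, they contribute at most
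\[
\frac{\omega R}{\pi}\int_{-\varepsilon}^{\varepsilon}\log\frac2{|s|}\,ds+o(R)\le\omega R
\]
to $\sum_iG(t/R,s_i/R)$. Thus $|F(t)|\ge e^{R(u(0)-\omega-o(1))}\ge e^{R(u_*-o(1))}$ on the interval. Let $\widetilde F$ equal $F$ on $|t|<\sqrt{R^2-1}$, and zero elsewhere on $\R$. Combining the last bound with (\ref{eq:signs}) and (\ref{eq:Fup}), we get
\begin{equation}\label{eq:neg}
\int\widetilde F\ell\le-\|\ell\|_\infty\,e^{R(u_*-o(1))}.
\end{equation}

On the other hand, $\widetilde F$ is nearly band-limited. Let $\theta_1=\arccos(1/R)$, and consider the two curves $z=R\sin(\pm\theta_1+\ii v)$, $v\ge0$, which start at $\pm\sqrt{R^2-1}$. On them,
\[
\im z=\sinh v,\qquad\re\sqrt{R^2-z^2}=\cosh v\le1+\im z,\qquad|dz|\le R\,d(\im z).
\]
Between them, $|F(z)|\le e^{\Omega_1(R+\im z)}$. For $\xi>\Omega_1$, we may therefore move the integral $\int\widetilde F(t)e^{\ii\xi t}dt$ to these curves, which bounds it by $CR/(\xi-\Omega_1)$. Negative $\xi$ follow by conjugation. Since $\widehat k=1$ on $[-\Omega_2,\Omega_2]$, Plancherel's theorem gives $\|k*\widetilde F-\widetilde F\|_2\le CR$. Consequently,
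\[
\int\widetilde F\,(k*D)=\int\widetilde FD+\int(k*\widetilde F-\widetilde F)D\ge-R^C .
\]
Here we used (\ref{eq:signs}), the Cauchy--Schwarz inequality on $|t|\le R^3$, and the bound $|k*\widetilde F(t)|\le CRe^{\Omega_1R-\sqrt{|t|-R}}$ for $|t|>R^3$. By (\ref{eq:ell}), also $\int\widetilde F\ell\ge-R^C$. Comparing with (\ref{eq:neg}) gives $|\sigma|\le\omega\|\ell\|_\infty\le e^{-R(u_*-o(1))}$. Since $u_*>(I+\beta)/2$, this proves (\ref{eq:thin}).

\emph{Step 4: The neighborhood is also rare.} Let $\mathcal Y=Y(\mathcal A)$, which is a bounded set, and let $\mathcal Y'$ be its $2/R$-neighborhood in the maximum norm. We claim that, uniformly in $t$,
\begin{equation}\label{eq:rare}
\Prob(Y(N)\in\mathcal Y')+\Prob(Y(N+\delta_t)\in\mathcal Y')\le e^{-R(I-o(1))}.
\end{equation}
Take a continuous $f\ge0$ with compact support in $(-1,1)$, and put $f_R(t)=\eta_R\sum_jf(\tau_j/R)k(t-\tau_j)$. Then $f_R(R\,\cdot)\to f$ uniformly and in $L^1$, and
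\[
\int f_R\,dN=\eta_R\sum_jf(\tau_j/R)\,Y_j .
\]
On $\mathcal A$, this quantity equals $R(\int fn+o(1))$. Passing from $\mathcal Y$ to $\mathcal Y'$, or adding one point, changes it by $O(1)$. Markov's inequality for $\exp(-\int f_R\,dN)$ therefore bounds both probabilities by
\[
\exp\Big(R\Big[\int fn-\rho_1\int(1-e^{-f})+o(1)\Big]\Big).
\]
Letting $f$ increase to $\log(\rho_1/n)\in[0,\infty]$ almost everywhere proves (\ref{eq:rare}).

\emph{Step 5: The test function.} Choose a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $\mathcal Y$, vanishes at distance $\eta_R$ or more from $\mathcal Y$, and has Lipschitz constant at most $C/\eta_R$, all in the maximum norm. Put
\[
\phi(\mathbf u)=\int_0^{1/R}(1-R\sigma)\,\chi(\mathbf u-\sigma a)\,d\sigma,\qquad\text{so that}\qquad
\partial_a\phi(\mathbf u)=\chi(\mathbf u)-R\int_0^{1/R}\chi(\mathbf u-\sigma a)\,d\sigma .
\]
By (\ref{eq:thin}), the set of $\sigma$ with $\chi(\mathbf u-\sigma a)>0$ has diameter at most $\Delta_R$. Hence $0\le\phi\le\Delta_R\one_{\mathcal Y'}$ and $\partial_a\phi\ge\chi-R\Delta_R\one_{\mathcal Y'}$. By (\ref{eq:rare}),
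\[
\E\,\partial_a\phi(Y)\ge e^{-R(I+o(1))},\qquad\sup_t\big(\E|\nabla_t\phi(Y)|^2\big)^{1/2}\le e^{-R(I+\beta/2-o(1))}.
\]
For $|t|>R^5$, we use instead $|\nabla_t\phi(Y)|\le Ce^{R^2-\sqrt{|t|-R}}$. Thus $\|\phi(Y)\|_*\le e^{-R(I+\beta/2-o(1))}$, and the lemma follows by taking $R$ large.
\end{proof}

\subsection{Nearly Invisible Perturbations}

Choose $b_0>0$ with $\rho e^{2b_0}\le\rho_1\le\bar\rho e^{-2b_0}$. A \emph{pulse} is a real Schwartz function $\psi$, band-limited to $\Omega$, with $\|\psi\|_\infty\le b_0$. The likelihood ratio of the intensity $\rho_1e^\psi$ to the intensity $\rho_1$ is
\[
L_\psi=\exp\Big(\int\psi\,dN-\rho_1\int(e^\psi-1)\Big).
\]

\begin{lemma}\label{lem:dual}
For every $\omega\in(0,\omega_0)$ and $A>0$, there are finitely many pulses $\psi_j$ and real numbers $\lambda_j$ such that
\[
\Big\|\sum_j\lambda_jL_{\psi_j}\Big\|_*\le1,\qquad\sum_j\lambda_j\int\psi_j(t)\cos\omega t\,dt\ge A .
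\]
\end{lemma}

\begin{proof}
Suppose not. By homogeneity, the assignment $\nabla L_\psi\mapsto\int\psi\cos\omega t\,dt$ then defines a linear functional of norm at most $A$ on a subspace of the real space $L^1(\R;L^2(\Prob))$. Extend it by the Hahn--Banach theorem, and then complex-linearly, to a bounded functional $\mathcal L$.

Take $Y$, $a$ and $\phi$ from Lemma~\ref{lem:thin}. For small $\xi\in\R^d$, the function $\psi_\xi=\sum_j\xi_jk(\cdot-\tau_j)$ is a pulse, and $\int\psi_\xi\cos\omega t\,dt=a\cdot\xi$. Therefore
\begin{equation}\label{eq:dual}
\mathcal L\big(\nabla e^{\xi\cdot Y}\big)=(a\cdot\xi)\,\E e^{\xi\cdot Y}.
\end{equation}
The map $\xi\mapsto\nabla e^{\xi\cdot Y}=(e^{\psi_\xi}-1)e^{\xi\cdot Y}$ is entire with values in $L^1(\R;L^2(\Prob))$. So (\ref{eq:dual}) holds for all $\xi\in\mathbb C^d$. For imaginary $\xi$, the norm of this map is at most a constant times $|\xi|$. We may thus integrate (\ref{eq:dual}) against the Fourier transform of $\phi$. This gives $\E\,\partial_a\phi(Y)=\mathcal L(\nabla\phi(Y))\le A\|\phi(Y)\|_*$, contradicting Lemma~\ref{lem:thin}.
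\end{proof}

\subsection{Two Priors on the Latent Signal}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $A\ge3$, and take $\psi_j$ and $\lambda_j$ from Lemma~\ref{lem:dual}. They remain fixed as $T\to\infty$. Put $\Phi=\sum\lambda_jL_{\psi_j}$, $\psi=\sum\lambda_j\psi_j$ and $z(s)=\nu_1(s)\cos\omega s$.

\emph{Step 1: Construction.} Divide $[0,T]$ into equal segments of length $b\asymp T^{1/6}$. Let $\chi:\R\to[0,1]$ be smooth, with $\|\chi^{(m)}\|_\infty\le C_mb^{-m/2}$. Let it vanish outside $[0,T]$ and within $\sqrt b$ of each segment endpoint, and equal $1$ at the points of $[0,T]$ farther than $2\sqrt b$ from all endpoints. For $\theta\in\{\sqrt P,\sqrt P+1\}$, put
\[
q_j^\theta(s)=\big(\epsilon_T+\theta\lambda_jz(s)\big)\chi(s),\qquad\epsilon_T=C_1P/\sqrt T,
\]
with $C_1$ so large that $0\le q_j^\theta\le2\epsilon_T$.

Independently in each segment, place the pulse $\psi_j(\cdot-s)$ with probability $q_j^\theta(s)ds$, and no pulse with the remaining probability. This is possible because $b\epsilon_T\to0$. Let $x$ be $\log\rho_1$ plus the sum of the pulses. Their centers are at least $2\sqrt b$ apart, so $\|x-\log\rho_1\|_\infty\le b_0+o(1)$. Hence $x\in\mathcal X$ for large $T$.

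\emph{Step 2: The spikes cannot separate the priors.} Suppose first that each pulse acts only in its own segment. By the rapid decay of the pulses, this changes the intensity by $o(1)$ in $L^1[0,T]$, and hence the law of $N$ by $o(1)$ in total variation.

The modified law is a product over the segments. Its factor on a segment $K$ has, with respect to the rate-$\rho_1$ process, the density $\E[f_\theta\mid N|_K]$, where
\[
f_\theta=1+\sum_j\int_Kq_j^\theta(s)\big(L_{\psi_j(\cdot-s)}-1\big)ds\ge\frac12 .
\]
The two functions $f_\theta$ differ by $\int_K\chi(s)z(s)(\Phi_s-\E\Phi_s)\,ds$. By (\ref{eq:poinc}), the chi-square divergence between the two factors is at most $2\rho_1\int_Kz^2$. The Kullback--Leibler divergence between the two products is therefore at most $2\rho_1$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Lemma~2.6]{Tsybakov}. For our two priors, their sum is thus at least $\frac12e^{-2\rho_1}-o(1)$. This bound does not depend on $A$.

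\emph{Step 3: The direct estimate separates them.} Under the prior $\theta$, the mean of $y$ is $y_0+\theta v$, where
\[
y_0=\int_0^T\nu e^{-\ii\omega t}\Big(\log\rho_1+\epsilon_T\sum_j\psi_j*\chi\Big)dt,\qquad
v=\int_0^T\nu e^{-\ii\omega t}\,\big(\psi*(\chi z)\big)\,dt .
\]
Integrating by parts $m$ times and using (\ref{eq:w0}) gives $|y_0|\le C_m\sqrt{P/T}\,(1+Tb^{-m/2})$. This tends to zero for large $m$. Bessel's inequality gives $|v|\le\|\psi\|_1$.

The first taper varies slowly: $\|\nu_1'\|_2+\|(\nu_1^2)'\|_1\le CP/T$, and $\|\nu_1\|_\infty\to0$. In particular,
\[
\int_0^T(1-\chi)\nu_1^2\le C\big(b^{-1/2}+\sqrt b\,P/T\big)\to0,\qquad\int_0^T\nu_1^2(s)e^{-2\ii\omega s}ds\to0 .
\]
The first coordinate of $v$ therefore satisfies
\[
v_1=\widehat\psi(\omega)\int\chi(s)\nu_1^2(s)\cos(\omega s)e^{-\ii\omega s}ds+o(1)\longrightarrow\tfrac12\widehat\psi(\omega).
\]
Since $\re\widehat\psi(\omega)\ge A$, we have $|v|\ge A/3$ for large $T$.

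For any unit vector $a$, independence of the segments and Young's inequality give $\Var\langle a,y\rangle\le2\epsilon_T\sum_j\|\psi_j\|_1^2\to0$. Hence $\E|y-\E y|^2=O(P\epsilon_T)=o(\sqrt P)$, because $P=o(T^{1/3})$. It follows that
\[
PS=\theta^2|v|^2+o(\sqrt P)\qquad\text{in probability}.
\]
The two values of $\theta^2|v|^2$ differ by at least $2\sqrt P\,|v|^2$.

\emph{Step 4: Conclusion.} Given any estimator $\widehat S$, consider the test that chooses the value of $\theta^2|v|^2$ nearest to $P\widehat S$. By Steps 2 and 3, for large $T$ and under at least one of the priors, the event
\[
|\widehat S-S|\ge\frac{|v|^2}{2\sqrt P},\qquad S\le5|v|^2
\]
has probability at least $e^{-2\rho_1}/5$. Therefore
\[
\mathcal R_T(\omega)\ge\frac{e^{-2\rho_1}}{20}\,\frac{|v|^4}{1+5|v|^2}\ge cA^2
\]
for large $T$, with $c$ independent of $A$. Since $A$ is arbitrary, the theorem follows.
\end{proof}

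\noindent\textbf{Remark (Zero Frequency).} At $\omega=0$, the conclusion of Lemma~\ref{lem:dual} holds for every $\rho_1\in(\rho,\bar\rho)$. Otherwise, analytic continuation as in its proof would give
\[
\mathcal L\big(\nabla e^{\ii\int\psi\,dN}\big)=\ii\Big(\int\psi\Big)\exp\Big(\rho_1\int(e^{\ii\psi}-1)\Big)
\]
for every real Schwartz $\psi$ band-limited to $\Omega$. Take $\psi=2\pi k*\one_{[-R,R]}$, where $k$ is any such function with $\int k=1$. Then $\int|e^{\ii\psi}-1|$ stays bounded as $R\to\infty$. So the left side is bounded, while the right side grows like $R$, a contradiction. For $P=o(T^{1/3})$, the two priors above then make $y_1$ concentrate at two values at least $A-o(1)$ apart. Hence no estimator satisfies (\ref{eq:coef}) at $\omega=0$, whatever the firing rate.

\end{document}
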